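# One Separating Set per Missing Edge: A Short Proof that FCM Is Sound and Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Triantafillou's algorithm *Find Consistent MAG* (FCM) combines causal structures learned on overlapping variable sets by solving a SAT instance. The main result of her thesis is that FCM is sound and complete. The known proof relies on the characterization of Markov equivalence by discriminating paths and on the marginalization theorem for ancestral graphs. We prove the result at full strength from the definitions, assuming neither. The argument is one identity for sums over walks, followed by one induction on degree. It shows that if every missing edge of a graph has a separating set that also works in a second graph, then every separation of the first graph holds in the second. The required Markov equivalence and the marginalization theorem both follow from this statement.

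# 1 Introduction

## 1.1 Motivation

A causal graph can entail exponentially many conditional independencies, but a discovery algorithm usually stores only one separating set for each edge it removes. Algorithm FCM [12] builds a joint model of several datasets from these records. It requires the stored sets to separate in the joint model, and the other pairs of each dataset to remain inseparable within that dataset. Theorems 4.3.1 and 4.3.2 of [12] state that the resulting models fit all the datasets and that no fitting model is lost.

Why should one arbitrary separating set per missing edge determine all the others? The answer in [12] is that these sets fix the unshielded and the discriminated colliders, which fix the independence model by a theorem of Spirtes and Richardson [8]. The difficulty lies inside that theorem.

We answer the question directly. Give the edges formal weights, and let $T(X,Y)$ be the total weight of the collider-free walks from $X$ to $Y$. If $X$ and $Y$ are adjacent, we can adjust $T(X,Y)$ freely through the weight of their edge. If they are not, any one separating set expresses $T(X,Y)$ through products of two or more entries of $T$. So one graph can be made to reproduce the matrix $T$ of the other, one degree at a time, and every separation can be read from that matrix.

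## 1.2 Related Work

Later algorithms for overlapping variable sets include IOD [11] and COmbINE [13]. The theory in [13] again quotes the characterization of [8] and the marginalization results of Richardson and Spirtes [6]. Markov equivalence has also been characterized by minimal collider paths [16], by colliders with order [1], by parametrizing sets [2], and by a criterion testable in cubic time [14]. Meek and Sadeghi [5] treat a wider class of graphs using minimal inducing walks.

The closest statement to our Theorem 2.4.2 is due to Sadeghi and Lauritzen [7]. They derive the global Markov property from the pairwise one in any compositional graphoid. Their separating sets are prescribed (here, the ancestors of the pair), whereas FCM has to use whichever sets were recorded.

Our tools are classical. Lemmas 2.2.2 and 2.3.2 and their arguments are standard [4, 6, 17], and we prove them to keep the paper self-contained. Sums over collider-free walks are Wright's path analysis [15], and they are used as formal power series in [10]. Matrices of walks and bi-directed loops are developed in [17]. The link between separation and vanishing partial covariance is in [3, 9], and the Gaussian model with one parameter per vertex and per edge is in [6]. Our induction is the usual one for the formal implicit function theorem. To our knowledge, what is new is the use of these tools to compare two graphs through arbitrary separating sets.

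# 2 Maximal Ancestral Graphs

Sections 2.1–2.3 give the definitions and two elementary lemmas. Section 2.4 contains the main argument.

## 2.1 Basic Definitions

Graphs are finite and, as in [12], have directed ($\to$) and bi-directed ($\leftrightarrow$) edges. The set $\mathbf{An}(\mathbf S)$ of *ancestors* of $\mathbf S$ consists of $\mathbf S$ and all vertices with a directed path to $\mathbf S$. A graph is *ancestral* if no edge has an arrowhead at an ancestor of its other endpoint. Such a graph has no directed cycles and at most one edge per pair of vertices.

A *walk* is a sequence of one or more consecutive edges, which may repeat. A *path* is a walk that visits no vertex twice. An interior visit is a *collider* if both its edges have arrowheads there, and a *non-collider* otherwise. We use the following observation repeatedly.

**(F)** Leave a visit along an edge of the walk that has a tail there, and keep going in that direction. The edges are directed forwards until a collider or an end of the walk is reached. Hence every vertex on a walk is an ancestor of a collider or of an endpoint.

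## 2.2 M-Separation

**Definition 2.2.1** Let $X\ne Y$ be vertices outside $\mathbf Z$. A path from $X$ to $Y$ is *m-connecting given* $\mathbf Z$ if its non-colliders are outside $\mathbf Z$ and its colliders are in $\mathbf{An}(\mathbf Z)$. If there is no such path, $\mathbf Z$ *separates* $X$ and $Y$. The set of all separations $\langle X,Y|\mathbf Z\rangle$ of $\mathcal G$ is $\mathcal J(\mathcal G)$.

Two sets of vertices are separated when all their pairs are, so pairs suffice. Two graphs on the same vertices are *Markov equivalent* if they have the same separations. A *maximal ancestral graph* (MAG) is an ancestral graph in which every non-adjacent pair has a separating set.

Call a walk *$\mathbf Z$-open* if its colliders are in $\mathbf Z$ and its non-colliders are outside $\mathbf Z$.

**Lemma 2.2.2** *In an ancestral graph, the following are equivalent for $X\neq Y$ outside $\mathbf Z$.*

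- (a) *Some path from $X$ to $Y$ is m-connecting given $\mathbf Z$.*
- (b) *Some walk from $X$ to $Y$ is $\mathbf Z$-open.*
- (c) *Some walk from $X$ to $Y$ has its non-colliders outside $\mathbf Z$ and its colliders in $\mathbf{An}(\mathbf Z\cup\{X,Y\})$.*

**Proof** For (a)⇒(b), insert at each collider outside $\mathbf Z$ a shortest directed path to $\mathbf Z$, followed by its reverse. The implication (b)⇒(c) is immediate.

Assume (c). A collider outside $\mathbf{An}(\mathbf Z)$ has a directed path, possibly of length zero, to an endpoint, and this path avoids $\mathbf Z$. Substitute it for the part of the walk between the collider and that endpoint. This lowers the number of colliders. Repeating, we obtain a walk with non-colliders outside $\mathbf Z$ and colliders in $\mathbf{An}(\mathbf Z)$.

Take a shortest such walk. If it visits some $V$ twice, delete the part between the two visits. The merged visit needs checking only if it is interior. If it is a non-collider, so was one of the two old visits, and $V\notin\mathbf Z$. If it is a collider, note that the first old visit either was a collider or, by (F) and acyclicity, had a directed path to a collider in the deleted part. So $V\in\mathbf{An}(\mathbf Z)$. The shorter walk contradicts minimality, so the walk is a path. ∎

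## 2.3 Marginalization

**Definition 2.3.1** Let $\mathcal G$ be ancestral with vertex set $\mathbf O\,\dot\cup\,\mathbf L$. The *marginal graph* $\mathcal G_{\mathbf O}$, written $\mathcal G[_{\mathbf L}$ in [12], has vertex set $\mathbf O$. Distinct $X,Y$ are adjacent in it when no subset of $\mathbf O$ separates them in $\mathcal G$. Their edge has a tail at $X$ if $X\in\mathbf{An}_{\mathcal G}(Y)$ and an arrowhead otherwise, and likewise at $Y$.

Ancestors in $\mathcal G_{\mathbf O}$ are ancestors in $\mathcal G$, so $\mathcal G_{\mathbf O}$ is ancestral. We write $\mathcal J(\mathcal G)|_{\mathbf O}$ for the separations of $\mathcal G$ that involve only vertices of $\mathbf O$.

A path from $X$ to $Y$ is *inducing relative to* $\mathbf L$ if its non-colliders are in $\mathbf L$ and its colliders are in $\mathbf{An}(\{X,Y\})$. When $\mathbf L=\varnothing$ it is called *primitive*.

**Lemma 2.3.2**

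1. *$X,Y\in\mathbf O$ are adjacent in $\mathcal G_{\mathbf O}$ if and only if $\mathcal G$ has an inducing path between them relative to $\mathbf L$.*
2. *$\mathcal J(\mathcal G)|_{\mathbf O}\subseteq\mathcal J(\mathcal G_{\mathbf O})$.*

**Proof** 1) An inducing path satisfies Lemma 2.2.2(c) for every $\mathbf Z\subseteq\mathbf O\setminus\{X,Y\}$. Conversely, if $X,Y$ are adjacent in $\mathcal G_{\mathbf O}$, take a path of $\mathcal G$ that m-connects them given $(\mathbf{An}(\{X,Y\})\cap\mathbf O)\setminus\{X,Y\}$. Its colliders lie in $\mathbf{An}(\{X,Y\})$, hence by (F) so do all its vertices. Its non-colliders avoid the conditioning set, so they lie in $\mathbf L$.

2) Let $X\ne Y$ be outside $\mathbf Z$, and let $\omega$ be a $\mathbf Z$-open walk between them in $\mathcal G_{\mathbf O}$. By (F), its vertices lie in $\mathbf A=\mathbf{An}_{\mathcal G}(\mathbf Z\cup\{X,Y\})$. Replace each edge of $\omega$ by an inducing path of $\mathcal G$.

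No arrowhead of $\omega$ is lost. Indeed, if an inducing path from $U$ to $V$ starts with a tail, then (F) gives a directed walk from $U$ to $U$ or to $V$. By acyclicity it goes to $V$, so the edge of $\mathcal G_{\mathbf O}$ also has a tail at $U$.

Thus every non-collider of the new walk is a non-collider of $\omega$ or lies in $\mathbf L$, and so is outside $\mathbf Z$. Every collider lies in $\mathbf A$. By Lemma 2.2.2(c), $\mathbf Z$ does not separate $X$ and $Y$ in $\mathcal G$. ∎

## 2.4 Markov Equivalence

Give each edge of a graph a *weight*: a formal power series in commuting variables, with integer coefficients and no constant term. The weight $w(\omega)$ of a walk is the product of the weights of its edges. Here we also allow loops $V\leftrightarrow V$. A loop has two arrowheads and is traversed in only one way.

Fix a set $\mathbf O$ of vertices. For $\mathbf Z\subseteq\mathbf O$, define the $\mathbf O\times\mathbf O$ matrix

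$$W_{\mathbf Z}(X,Y)=\sum_{\omega}(-1)^{\#\text{colliders of }\omega}\,w(\omega),$$

where $\omega$ runs over the $\mathbf Z$-open walks from $X$ to $Y$. These walks may leave $\mathbf O$, and only finitely many contribute to each degree. The matrix $T=W_\varnothing$ sums the collider-free walks. It is symmetric and has no constant terms.

**Lemma 2.4.1** *Let $D$ be the diagonal matrix with ones on $\mathbf Z$ and zeros elsewhere. Then*

$$W_{\mathbf Z}=T-TDT+TDTDT-\cdots. \tag{1}$$

**Proof** The product $T(DT)^k$ sums the walks that have been cut into collider-free pieces at $k$ interior visits to $\mathbf Z$. On a given walk, every collider must be cut, only visits to $\mathbf Z$ may be cut, and each cut carries a sign $-1$. The coefficient of that walk on the right of (1) is therefore a product of one factor for each interior visit:

| | in $\mathbf Z$ | outside $\mathbf Z$ |
|---|---|---|
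| collider | $-1$ | $0$ |
| non-collider | $1-1=0$ | $1$ |

This is also its coefficient on the left. ∎

In Gaussian terms, (1) expands the partial covariances given $\mathbf Z$ for the covariance matrix $I+T$. We do not use this interpretation.

**Theorem 2.4.2 (one separating set per missing edge)** *Let $\mathcal H$ be an ancestral graph over $\mathbf O$, and $\mathcal G$ an ancestral graph over a superset of $\mathbf O$. Suppose that for every non-adjacent pair of $\mathcal H$, some subset of $\mathbf O$ separates the pair in both graphs. Then $\mathcal J(\mathcal H)\subseteq\mathcal J(\mathcal G)$.*

**Proof** Give each edge of $\mathcal G$ its own variable as weight, and call the resulting matrices $T$ and $W_{\mathbf Z}$. For $X\ne Y$ outside $\mathbf Z$,

$$\langle X,Y|\mathbf Z\rangle\in\mathcal J(\mathcal G)\iff W_{\mathbf Z}(X,Y)=0. \tag{2}$$

This follows from Lemma 2.2.2, because open walks cannot cancel. The number of colliders of such a walk is half the number of its edge ends in $\mathbf Z$, so its monomial determines its sign.

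Add a loop at every vertex of $\mathcal H$. For weights still to be chosen, call the matrices of this graph $T'$ and $W'_{\mathbf Z}$. Whatever the weights,

$$\langle X,Y|\mathbf Z\rangle\in\mathcal J(\mathcal H)\implies W'_{\mathbf Z}(X,Y)=0. \tag{3}$$

This also follows from Lemma 2.2.2, because deleting a loop from a $\mathbf Z$-open walk between $X$ and $Y$ leaves it open. At a vertex of $\mathbf Z$, two colliders merge into a collider. Elsewhere, each of the two visits is an endpoint or has a tail on its other edge, so they merge into an endpoint or a non-collider.

Write $\equiv_n$ for agreement in all terms of total degree less than $n$.

*Claim. For every $n\ge1$, the weights can be chosen so that $T'\equiv_n T$.*

For $n=1$, take all weights zero. Suppose that $\Delta=T-T'\equiv_n0$. Since $T$ and $T'$ have no constant terms, replacing $T$ by $T'$ changes the terms of (1) after the first only in degrees above $n$. Hence, for every $\mathbf Z$,

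$$W_{\mathbf Z}-W'_{\mathbf Z}\equiv_{n+1}\Delta .$$

If $X\ne Y$ are non-adjacent in $\mathcal H$, take $\mathbf Z$ to be their common separating set. Then (2) and (3) give $\Delta(X,Y)\equiv_{n+1}0$.

Every other pair $\{X,Y\}$, including $X=Y$, is joined by exactly one edge or loop. Add $\Delta(X,Y)=\Delta(Y,X)$ to its weight. The one-edge walks now correct these entries of $T'$, while the weights of longer walks change only in degrees above $n$. So the new matrix satisfies $T'\equiv_{n+1}T$, which proves the claim.

Finally, let $\langle X,Y|\mathbf Z\rangle\in\mathcal J(\mathcal H)$. For each $n$, the claim, (1) and (3) give $W_{\mathbf Z}(X,Y)\equiv_n W'_{\mathbf Z}(X,Y)=0$. So $W_{\mathbf Z}(X,Y)=0$, and by (2) the separation holds in $\mathcal G$. ∎

The marginalization theorem of [6], in the form needed here, is a first consequence.

**Corollary 2.4.3** *If $\mathcal G$ is ancestral, then $\mathcal G_{\mathbf O}$ is a MAG and $\mathcal J(\mathcal G_{\mathbf O})=\mathcal J(\mathcal G)|_{\mathbf O}$.*

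**Proof** A non-adjacent pair of $\mathcal G_{\mathbf O}$ is separated in $\mathcal G$ by a subset of $\mathbf O$. By Lemma 2.3.2(2), the same set separates it in $\mathcal G_{\mathbf O}$. So $\mathcal G_{\mathbf O}$ is maximal, and Theorem 2.4.2 gives the inclusion opposite to Lemma 2.3.2(2). ∎

# 3 Algorithm *Find Consistent MAG*

We now recall the problem and the formula of [12], and prove its two theorems. As in the original proofs, the independence information is free of statistical errors and the causal query is empty.

## 3.1 Problem Definition

A data-generating MAG $\mathcal M_T$ is observed on the sets $\mathbf O_1,\dots,\mathbf O_N$, whose union is $\mathbf O$. For each $i$, the input contains the partial ancestral graph (PAG) $\mathcal P_i$ of $(\mathcal M_T)_{\mathbf O_i}$. We need only its defining property: its adjacencies, tails, arrowheads and definite non-colliders are shared by all MAGs Markov equivalent to $(\mathcal M_T)_{\mathbf O_i}$.

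Each non-adjacent pair of $\mathcal P_i$ comes with a set $\mathbf S_i(X,Y)\subseteq\mathbf O_i$ that separates it in $\mathcal M_T$. These sets are arbitrary and need not be minimal.

**Problem (Find Consistent MAG)** Find a MAG $\mathcal M$ over $\mathbf O$ that is *consistent*, meaning that $\mathcal M_{\mathbf O_i}$ and $(\mathcal M_T)_{\mathbf O_i}$ are Markov equivalent for every $i$.

## 3.2 Generation of the Constraints

The *initial graph* $\mathcal K$ joins all pairs of $\mathbf O$ except those that are non-adjacent in some $\mathcal P_i$. Each of its edges has Boolean variables $edge(X,Y)$, $arrowhead(X,Y)$ and $arrowhead(Y,X)$. An assignment describes a graph $\mathcal G$: the edge is present when $edge(X,Y)$ is true, and it then has an arrowhead at $Y$ exactly when $arrowhead(X,Y)$ is true.

FCM transcribes the definitions of inducing and m-connecting paths into these variables and imposes the following constraints [12, Section 4.3].

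- **C1.** If $X,Y$ are adjacent in $\mathcal P_i$, then $\mathcal G$ has an inducing path between them relative to $\mathbf O\setminus\mathbf O_i$, possibly a single edge.
- **C2.** If $X,Y$ are non-adjacent in $\mathcal P_i$, then $\mathbf S_i(X,Y)$ separates them in $\mathcal G$.
- **C3.** If $X,Y$ are adjacent in $\mathcal P_i$ and in $\mathcal K$ but not in $\mathcal G$, then $\mathcal G$ has no primitive inducing path between them.
- **C4.** On the edges of $\mathcal K$, the tails and arrowheads of each $\mathcal P_i$ fix the corresponding variables. Each definite non-collider $(X,Y,U)$ satisfies $\neg arrowhead(X,Y)\vee\neg arrowhead(U,Y)$.
- **C5.** Each edge of $\mathcal K$ satisfies $arrowhead(X,Y)\vee arrowhead(Y,X)$.

FCM solves this formula repeatedly, adding clauses against any directed or almost directed cycles it finds, until $\mathcal G$ is ancestral. It then adds $X\leftrightarrow Y$ for each non-adjacent pair that was never measured together and is joined by a primitive inducing path. The result is the output.

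## 3.3 Soundness and Completeness

**Theorem 3.3.1 (soundness; Theorem 4.3.1 of [12])** *The output $\mathcal M$ of FCM is a MAG, and for every $i$ the graphs $\mathcal M_{\mathbf O_i}$ and $(\mathcal M_T)_{\mathbf O_i}$ are Markov equivalent. They have the same adjacencies, unshielded colliders and discriminated colliders.*

**Proof** Let $\mathcal G$ be the ancestral graph before the final step. We first check that $\mathcal M=\mathcal G_{\mathbf O}$. The edges of $\mathcal G$ appear unchanged in $\mathcal G_{\mathbf O}$. By Lemma 2.3.2(1), the other edges of $\mathcal G_{\mathbf O}$ join the non-adjacent pairs $X,Y$ that have a primitive inducing path. By C2 and C3, such a pair was never measured together. Its edge is bi-directed: if, say, $X\in\mathbf{An}(Y)$, the path's edge at $Y$ would point into a collider that is an ancestor of $Y$. So $\mathcal M=\mathcal G_{\mathbf O}$. By Corollary 2.4.3, $\mathcal M$ is a MAG and $\mathcal J(\mathcal M)=\mathcal J(\mathcal G)$.

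Now fix $i$. By C1 and Lemma 2.3.2(1), no subset of $\mathbf O_i$ separates an adjacent pair of $\mathcal P_i$ in $\mathcal G$, hence none does in $\mathcal M$. Such a pair is therefore adjacent in both $\mathcal M_{\mathbf O_i}$ and $(\mathcal M_T)_{\mathbf O_i}$. Every other pair is separated in both graphs by $\mathbf S_i(X,Y)$, by C2 and Corollary 2.4.3. Theorem 2.4.2, applied in both directions, gives Markov equivalence.

The assertion about colliders is a by-product. Let $\langle X,Q_1,\dots,Q_k,V,Y\rangle$ be a path with $X,Y$ non-adjacent on which, in both graphs, each $Q_j$ is a collider and a parent of $Y$. This is an unshielded triple if $k=0$ and a discriminating path otherwise. The set $\mathbf S=\mathbf S_i(X,Y)$ contains every $Q_j$, since the first one missing would give an $\mathbf S$-open path $\langle X,Q_1,\dots,Q_j,Y\rangle$. The whole path is not $\mathbf S$-open, so in either graph $V$ is a collider exactly when $V\notin\mathbf S$. ∎

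**Theorem 3.3.2 (completeness; Theorem 4.3.2 of [12])** *Every consistent MAG $\mathcal M$ is described by an assignment that satisfies C1–C5 and all clauses added against cycles.*

**Proof** By consistency and Corollary 2.4.3, $\mathcal J(\mathcal M)|_{\mathbf O_i}=\mathcal J(\mathcal M_T)|_{\mathbf O_i}$. So $\mathcal M$ satisfies C2, and in particular all its adjacencies are in $\mathcal K$.

Let $edge(X,Y)$ record adjacency in $\mathcal M$. For every edge of $\mathcal K$, present in $\mathcal M$ or not, set $arrowhead(X,Y)$ true exactly when $Y\notin\mathbf{An}_{\mathcal M}(X)$. Since $\mathcal M$ is ancestral, this assignment describes $\mathcal M$ and satisfies C5 and the clauses against cycles.

The MAG $\mathcal M_{\mathbf O_i}$ belongs to the class represented by $\mathcal P_i$. Its adjacencies give C1, by Lemma 2.3.2(1). Its edge marks are by definition the values just assigned, which gives C4. Finally, C3 follows from the maximality of $\mathcal M$ and Lemma 2.3.2(1) with $\mathbf L=\varnothing$. ∎

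By Corollary 2.4.3, $(\mathcal M_T)_{\mathbf O}$ is consistent, so the formula always remains satisfiable. Each unsuccessful round excludes one of finitely many assignments. FCM therefore terminates and returns a consistent MAG.

# 4 Results

## 4.1 Comparison with Earlier Proofs

The argument printed in [12] is short because it imports its main steps. The table shows what replaces each import.

| Imported in [12] | Here |
|---|---|
| Inducing paths describe marginal adjacency (Theorem 3.3.1 there, from [6]) | Proved in Lemma 2.3.2(1) |
| The marginal graph is a MAG with the marginal separations (Theorem 3.3.2 and Corollary 3.3.2.1 there, from [6]) | Lemma 2.3.2(2) and one application of Theorem 2.4.2 |
| Adjacencies, unshielded colliders and discriminated colliders determine all separations (Proposition 3.4.1 there, from [8]) | Not needed; replaced by two applications of Theorem 2.4.2 |

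The main saving is in the last row. A proof by discriminating paths has to carry a connecting path from one graph to the other, although ancestor relations, shielded colliders and even the discriminating paths can differ between equivalent graphs. The treatment in [1] introduces a recursive hierarchy of triples for this purpose and runs from its Section 3.4 to its Section 3.10. The short equivalence proof in [2] invokes [8], and the more general one in [5] analyzes minimal inducing walks and discriminating inducing walks. Theorem 2.4.2 compares two matrices instead, so no path is carried across and no shielded triple is examined.

## 4.2 Conclusions and Future Work

Soundness and completeness of FCM follow from two elementary lemmas on walks, identity (1), and one induction. No outside result is used.

Theorem 2.4.2 gives more than FCM needs, since it proves an inclusion of independence models for graphs that may have different adjacencies and different vertex sets. Like [12], we have considered latent variables without selection bias. Extending the argument to ancestral graphs with undirected edges, and to the separable graphs of [5], is a natural next step.
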